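# Sharp convergence rates for scaled cuts in two-stage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterating the scaled cut closure of van der Laan and Romeijnders is known to recover the convex envelope of the expected second-stage cost function in the limit. We determine how fast this happens for two-stage mixed-integer recourse models with finitely many scenarios, a bounded first-stage region, finite second-stage costs and rational constraint data. For every fixed instance, the uniform error after $k$ rounds is $O(1/k)$ if the initial approximation is a valid lower bound. From an arbitrary convex polyhedral start, the distance to the limit is $O(1/\sqrt k)$. Both orders are attained. For a strict initial lower bound we prove a dichotomy: the error either decreases at least geometrically or stays above a negative power of $k$, and a local duality gap decides which. Every order $k^{-p}$ with $p$ a positive integer occurs. Finally, if the start is valid and the optimal first-stage solution is unique, then the master bounds and solutions converge at least geometrically.

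**Keywords:** stochastic programming, mixed-integer recourse, Benders' decomposition, rate of convergence

## 1 Introduction

Benders' decomposition replaces the expected second-stage cost function $Q$ of a mixed-integer recourse (MIR) model by a convex polyhedral approximation. With general mixed-integer variables in both stages, averaging linear cuts for the individual scenarios leaves a duality gap. Van der Laan and Romeijnders (2024) close this gap with *scaled cuts*, which feed the current approximation back into the scenario subproblems. Their main theorem says that the functions $\phi_k$ obtained from $k$ rounds of all scaled cuts converge uniformly to the convex envelope of $\max\{\phi_0,Q\}$.

That theorem rests on monotonicity and a fixed point argument. It does not say whether finitely many rounds suffice, or how many are needed for a given accuracy. We answer these questions under the same assumptions. Our contributions are as follows.

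- The error is $O(1/k)$ if $\phi_0\le Q$, and $O(1/\sqrt k)$ in general. Each order is attained by a single two-scenario instance. In particular, convergence need not be finite.
- If $\phi_0\le Q$, then $O(1/\varepsilon)$ suitably chosen scaled cuts give uniform accuracy $\varepsilon$, whatever the dimension. This order cannot be improved.
- If $\phi_0<Q$, then convergence is either at least geometric or at best polynomial, and we characterize the two cases. Every integer exponent occurs. For a pure integer first stage, the only polynomial order is $1/k$.
- If $\phi_0\le Q$, then the master bound converges at least geometrically for all first-stage cost vectors outside a finite union of hyperplanes.

All constants depend on the instance and may be large. The upper bounds concern the closure, or a selection of cuts that we construct. They do not cover the algorithm that adds one cut at each master solution. The lower bounds hold for every sequence of scaled cuts.

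Section 2 describes the model and related work. Section 3 states the results, Sections 4 and 5 prove them, and Section 6 concludes. Several supporting proofs are in the appendix.

*Notation:* We write $\|\cdot\|$ for the $\ell_1$-norm, $\mathrm{co}(f)$ for the convex envelope of $f$, and $\langle z\rangle$ for the point mass at $z$. The symbols $C$ and $C'$ denote positive constants that do not depend on $k$.

## 2 Problem Description and Literature Review

### 2.1 Problem Description

We study the model

$$\eta^*:=\min_{x\in X}\{c^\top x+Q(x)\},\qquad Q(x):=\mathbb E_\omega v_\omega(x), \tag{1}$$

where $X=\{x\in\mathbb Z_+^{p_1}\times\mathbb R_+^{n_1-p_1}:Ax=b\}$ and

$$v_\omega(x):=\min_y\{q_\omega^\top y:\ W_\omega y=h_\omega-T_\omega x,\ y\in\mathbb Z_+^{p_2}\times\mathbb R_+^{n_2-p_2}\},\quad x\in X. \tag{2}$$

Outside $X$ we set $v_\omega=\infty$. The following assumptions are in force throughout.

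(A1) Every $v_\omega$ is finite on $X$.

(A2) The scenario set $\Omega$ is finite, and each scenario has positive probability.

(A3) $X$ is non-empty and bounded.

(A4) $A$, $b$ and the matrices $W_\omega$ are rational.

Then $\bar X:=\mathrm{conv}(X)$ is a polytope. We denote its diameter by $D$ and the supremum norm on it by $\|\cdot\|_\infty$.

Let $\phi$ be convex and continuous on $\bar X$. If $\tau_\omega\ge0$ and $v_\omega(x)\ge\alpha_\omega-\beta_\omega^\top x-\tau_\omega\phi(x)$ for all $x\in X$ and $\omega\in\Omega$, then

$$x\mapsto\frac{\mathbb E_\omega\alpha_\omega-\mathbb E_\omega\beta_\omega^\top x}{1+\mathbb E_\omega\tau_\omega}$$

is a *scaled cut* for $\phi$. The *scaled cut closure* $\mathrm{SCC}(\phi)$ is the pointwise supremum of these cuts. Given a convex polyhedral $\phi_0:\bar X\to\mathbb R$, we put

$$\phi_{k+1}:=\mathrm{SCC}(\phi_k),\qquad \phi^*:=\mathrm{co}(\max\{\phi_0,Q\}),\qquad e_k:=\phi^*-\phi_k .$$

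We call $\phi_0$ *valid* if $\phi_0\le Q$ on $X$, and *strictly valid* if $\phi_0<Q$ on $X$. In both cases $\phi^*=\mathrm{co}(Q)$. A *contact point* is an $x\in X$ with $Q(x)=\mathrm{co}(Q)(x)$.

A scaled cut for $\phi$ is also one for every larger function. Hence, if we add $k$ scaled cuts to $\phi_0$, each generated from the approximation available at that moment, then the result is at most $\phi_k$. Lower bounds on $e_k$ therefore apply to all such procedures.

### 2.2 Convergence of Cuts for MIR Models

The closest result is $\|e_k\|_\infty\to0$, which is Theorem 1 of van der Laan and Romeijnders (2024); we use the numbering of their preprint of January 2021. Romeijnders and van der Laan (2024) extend uniform convergence to multistage models. To our knowledge, no rate for the closure has been published. Other convergent methods use non-convex cuts (Ahmed et al. 2022, Deng and Xie 2024, Bansal and Küçükyavuz 2026) or non-linear regularizers in dual decomposition (Zhang and Jiang 2026). They do not address the sequence $\{\phi_k\}$. In deterministic mixed-integer programming, the split closure likewise converges in the limit (Averkov 2012), but not always finitely (Cook et al. 1990).

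Two of our tools have clear predecessors. First, Lemma 4 is a form of exact augmented Lagrangian duality (Feizollahi et al. 2017), and its use for obtaining Lipschitz value functions follows Ahmed et al. (2022). Second, the comparison argument in Section 4 resembles one from repeated games with incomplete information. There, the average value tends to a concave envelope (Aumann and Maschler 1995), and a bounded invariant function yields an $O(1/k)$ error for certain piecewise games (De Meyer and Marino 2005, Sandomirskiy 2018).

## 3 Convergence Rates for Scaled Cuts

### 3.1 A Primal Description of the Closure

We begin with the well-known piecewise polyhedral structure of mixed-integer value functions.

**Lemma 1.** *For each $\omega$ there are finitely many non-empty polytopes $E_{\omega j}\subseteq X\times\mathbb R$, with union $E_\omega$, such that $v_\omega(x)=\min\{t:(x,t)\in E_\omega\}$ on $X$. Moreover, the convex hull of the epigraph of $\max\{\phi_0,Q\}$ is a polyhedron, so $\phi^*$ is convex polyhedral.*

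*Proof.* See appendix. □

Conversely, finitely many rational polytopes in $X\times\mathbb R$ whose projections cover $X$ define a function of the form (2). Binary variables select a polytope, and continuous variables express $(x,t)$ as a convex combination of its vertices. We specify examples in this way, omitting the translation and slack variables that put $X$ in standard form.

**Definition 1** (splitting)**.** A *splitting* of $x\in\bar X$ is a family $\mu=(\mu_\omega)_{\omega\in\Omega}$ of finitely supported probability measures on $X$, each with mean $x$. Its *cost* is $\mathbb E_\omega\int v_\omega\,d\mu_\omega$. Its *gain* $\gamma(\mu)$ is $\phi^*(x)$ minus its cost. We also write $J_\omega(\mu):=\int\phi^*d\mu_\omega-\phi^*(x)\ge0$.

The cheapest splitting of $x$ costs $\mathbb E_\omega\mathrm{co}(v_\omega)(x)$. Thus, for valid $\phi_0$, the largest gain is the usual duality gap at $x$. The next lemma restates Lemmas 3 and 6 of van der Laan and Romeijnders (2024) in these terms.

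**Lemma 2.** *Let $\phi$ be convex and continuous on $\bar X$. Then $\mathrm{SCC}(\phi)(x)\le\rho$ if and only if some splitting $\mu$ of $x$ costs at most $\rho$ and satisfies $\int\phi\,d\mu_\omega\le\rho$ for every $\omega$.*

*Proof.* See appendix. □

In particular, $\mathrm{SCC}(\phi)$ is finite. It is convex and lower semi-continuous on a polytope, and hence continuous (Rockafellar 1970, Theorem 10.2). Jensen's inequality gives $\mathrm{SCC}(\phi)\ge\phi$, and point masses give $\mathrm{SCC}(\phi)\le\max\{\phi,Q\}$ on $X$. By induction, $0\le e_{k+1}\le e_k$.

We use Lemma 2 in two forms. First,

$$e_{k+1}(x)=\max_{\mu}\ \min\Big\{\gamma(\mu),\ \min_\omega\Big(\int e_k\,d\mu_\omega-J_\omega(\mu)\Big)\Big\}, \tag{3}$$

where $\mu$ ranges over the splittings of $x$. Second, if $\tau\ge0$ and the convex functions $f_\omega:\bar X\to\mathbb R$ satisfy $f_\omega\le v_\omega+\tau\phi$ on $X$, then Jensen's inequality gives

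$$\mathrm{SCC}(\phi)\ge\frac{\mathbb E_\omega f_\omega}{1+\tau}. \tag{4}$$

### 3.2 Worst-Case Rates

**Theorem 1.** *Under (A1)–(A4), the following hold for every convex polyhedral $\phi_0$.*

*(i) If $\phi_0$ is valid, then $\|e_k\|_\infty\le C/(k+1)$ for all $k\ge0$. Moreover, there is an $M$, independent of $k$, such that this bound can be reached by adding at most $M$ scaled cuts per round.*

*(ii) In general, $\|e_k\|_\infty\le C/\sqrt{k+1}$ for all $k\ge0$.*

*Proof.* See Section 4. □

Examples 1 and 2 show that both orders are attained. Each relies on a lower bound derived from (3).

**Proposition 1.** *Let $\phi_0$ be valid, and let $x$ be a contact point with $e_0(x)>0$. Suppose that $x$ has a splitting $\mu$ with gain $\gamma>0$, and let $J=\max_\omega J_\omega(\mu)$. Then, for all $k$,*

$$e_k(x)\ge e_0(x)\Big(\frac{\gamma}{\gamma+J+e_0(x)}\Big)^k>0 .$$

*If $J=0$, then also $e_k(x)\ge(1/e_0(x)+k/\gamma)^{-1}$.*

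*Proof.* Let $\lambda=e_k(x)/(\gamma+J+e_k(x))$. Since $x$ is a contact point, the splitting $((1-\lambda)\langle x\rangle+\lambda\mu_\omega)_\omega$ has gain $\lambda\gamma$. For this splitting, the second term in (3) is at least $(1-\lambda)e_k(x)-\lambda J=\lambda\gamma$. Hence

$$e_{k+1}(x)\ge\frac{\gamma\, e_k(x)}{\gamma+J+e_k(x)}.$$

The first claim follows from $e_k\le e_0$, and the second by taking reciprocals. □

**Example 1.** We take the introductory example of van der Laan and Romeijnders (2024). Here $X=[0,4]$ and $v_\omega(x)=2\max\{0,\lceil\omega-x\rceil\}$, where $\omega=2.5$ and $\omega=3$ are equally likely. We have $\mathrm{co}(Q)(x)=\max\{0,6-2x\}$, and $x=1$ is a contact point. The splitting $\mu_{2.5}=\frac12\langle\frac12\rangle+\frac12\langle\frac32\rangle$, $\mu_3=\langle1\rangle$ has $\gamma=1/2$ and $J=0$. Starting from $\phi_0=0$, we find

$$e_k(1)\ge\frac4{8k+1}.$$

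So the error is $\Theta(1/k)$, and $\Theta(1/\varepsilon)$ scaled cuts are necessary and sufficient for accuracy $\varepsilon$. ◇

The second lower bound uses splittings that stay close to $x$. Closeness has to be measured relative to the faces of $\phi^*$.

**Definition 2** (local splitting)**.** For $x\in\bar X$, let $G(x)\subseteq\bar X$ be the projection of the smallest face of $\mathrm{epi}(\phi^*)$ that contains $(x,\phi^*(x))$. For $z\in G(x)$, let

$$d_x(z):=\min\{t\in[0,1]:z\in(1-t)x+tG(x)\}.$$

A splitting $\mu$ of $x$ is *$\delta$-local* if every $\mu_\omega$ is supported on $G(x)$ and satisfies $\int d_x\,d\mu_\omega\le\delta$.

The function $\phi^*$ is affine on $G(x)$, and $x$ lies in the relative interior of $G(x)$. The quantity $-\log(1-d_x(z))$ is the classical Funk distance in $G(x)$.

**Lemma 3.** *If $\mu$ is a $\delta$-local splitting of $x$ with $\delta<1$ and $\gamma(\mu)\ge0$, then $e_k(x)\ge(1-\delta)^k\min\{\gamma(\mu),e_0(x)\}$ for all $k$.*

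*Proof.* On $G(x)$ the function $e_k$ is concave and non-negative, so $e_k(z)\ge(1-d_x(z))e_k(x)$. Also $J_\omega(\mu)=0$. Thus (3) gives $e_{k+1}(x)\ge\min\{\gamma(\mu),(1-\delta)e_k(x)\}$, and the claim follows by induction. □

**Example 2.** Let $X=[-1,1]\times[0,1]$, with coordinates $(s,u)$, and let $\phi_0=-u$. There are two equally likely scenarios. Set $v_1=-1$ if $s=u\le1/2$, and $v_1=0$ otherwise. Set $v_2=0$ if $s\le0$ or $s=1$, and $v_2=1$ otherwise.

The function $Q$ is negative only at the origin, where $\phi_0=0$. Hence $\max\{\phi_0,Q\}$ is non-negative. It vanishes at the four corners, so $\phi^*=0$.

For $0<u\le1/4$, consider the splitting of $x=(0,u)$ given by

$$\mu_1=2u\langle(u,u)\rangle+2u\langle(-u,u)\rangle+(1-4u)\langle x\rangle,\qquad\mu_2=\langle x\rangle .$$

Its gain is $u$. It is $4u^2$-local, because $G(x)=X$ and $d_x((\pm u,u))\le u$. Lemma 3 with $u=1/(4\sqrt k)$ gives $\|e_k\|_\infty\ge3/(16\sqrt k)$ for $k\ge1$. Thus, one point at which $\phi_0$ exceeds $Q$ can slow convergence to $\Theta(1/\sqrt k)$. ◇

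### 3.3 Geometric Versus Polynomial Convergence

For valid $\phi_0$, define the *local duality gap*

$$\Gamma(\delta):=\sup\{\gamma(\mu):\ x\in\bar X,\ \mu\text{ is a }\delta\text{-local splitting of }x\},\quad\delta>0 .$$

It depends only on $X$, the functions $v_\omega$ and their probabilities. It is bounded and non-decreasing. It is also non-negative, as point masses at a contact point show.

**Theorem 2.** *Assume (A1)–(A4).*

*(i) If $\phi_0$ is valid and $\Gamma(\delta)=0$ for some $\delta>0$, then $\|e_k\|_\infty\le C\vartheta^k$ for some $\vartheta\in(0,1)$ and all $k\ge0$.*

*(ii) If $\phi_0$ is strictly valid and $\Gamma(\delta)>0$ for all $\delta>0$, then $C'k^{-p}\le\|e_k\|_\infty\le C/k$ for some $p\ge1$ and all $k\ge1$.*

*(iii) For every integer $p\ge1$, there is a two-scenario instance with a strictly valid $\phi_0$ for which $\|e_k\|_\infty=\Theta(k^{-p})$.*

*Proof.* See Section 5. □

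For strictly valid $\phi_0$, intermediate orders such as $\exp(-\sqrt k)$ are therefore impossible. Moreover, the choice of $\phi_0$ does not affect which case occurs. For a pure integer first stage the criterion becomes a finite test.

**Corollary 1.** *Let $X$ be finite and $\phi_0$ strictly valid. If some contact point $x$ has a splitting with positive gain that is supported on $G(x)$, then $\|e_k\|_\infty=\Theta(1/k)$. Otherwise, $\|e_k\|_\infty\le C\vartheta^k$ for some $\vartheta\in(0,1)$.*

*Proof.* See appendix. □

The geometric case need not terminate. Take $X=\{0,1,2\}$, $\phi_0=0$, and two equally likely scenarios with costs $(3,0,3)$ and $(0,1,0)$. Then $G(x)=\{x\}$ for all $x\in X$, so convergence is geometric. Proposition 1 nevertheless applies at $x=1$.

### 3.4 Convergence of the Master Problem

Let $\eta_k:=\min_{x\in X}\{c^\top x+\phi_k(x)\}$, and let $x_k$ be any minimizer.

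**Theorem 3.** *Assume (A1)–(A4), let $\phi_0$ be valid, and suppose that (1) has a unique optimal solution $x^*$. Then there is a $\vartheta\in(0,1)$ such that, for all $k\ge0$,*

$$0\le\eta^*-\eta_k\le C\vartheta^k,\qquad\|x_k-x^*\|\le C\vartheta^k .$$

*If both $\phi_0(x^*)$ and $\mathbb E_\omega\mathrm{co}(v_\omega)(x^*)$ are smaller than $Q(x^*)$, then also $\eta^*-\eta_k\ge C'\vartheta_0^k$ for some $\vartheta_0\in(0,1)$. The uniqueness assumption holds for all $c$ outside a finite union of hyperplanes.*

*Proof.* See Section 4. □

Uniqueness cannot be dropped. In Example 1 with $c=2$, the point $x=1$ is one of several optimal solutions, and $\eta^*-\eta_k\ge e_k(1)\ge4/(8k+1)$.

## 4 Proof of Theorems 1 and 3

We replace each $v_\omega$ by a Lipschitz minorant, and then construct one convex function $g$ that makes all these minorants convex. The following lemma controls the loss in the first step.

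**Lemma 4.** *There is a $\Lambda_0>0$ such that, for all $x\in\bar X$ and all $(z_\omega,t_\omega)\in E_\omega$, $\omega\in\Omega$,*

$$\phi^*(x)\le\max\{\phi_0(x),\mathbb E_\omega t_\omega\}+\Lambda_0\,\mathbb E_\omega\|z_\omega-x\| .$$

*If $\phi_0$ is valid, then $\Lambda_0$ can be chosen so that this holds with the maximum replaced by $\mathbb E_\omega t_\omega$.*

*Proof.* See appendix. □

Fix $\Lambda\ge\Lambda_0$, and define on $\mathbb R^{n_1}$

$$w_{\omega j}(x):=\min\{t+\Lambda\|z-x\|:(z,t)\in E_{\omega j}\},\qquad w_\omega:=\min_jw_{\omega j},\qquad w:=\mathbb E_\omega w_\omega .$$

Each $w_{\omega j}$ is convex polyhedral and $\Lambda$-Lipschitz, and $w_\omega\le v_\omega$ on $X$. Next, let

$$g:=\sum_{\omega\in\Omega}\max_j\sum_{i\ne j}w_{\omega i}.$$

This function is convex polyhedral and $N\Lambda$-Lipschitz, where $N$ is the total number of polytopes $E_{\omega j}$. The standard identity

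$$\min_jw_{\omega j}+\max_j\sum_{i\ne j}w_{\omega i}=\sum_iw_{\omega i}$$

shows that $w_\omega+g$ is convex polyhedral for every $\omega$.

**Lemma 5.** *(i) Let $\phi$ be convex and continuous, and let $\tau>0$. If $f\le\phi$ and $\tau f-g$ is convex on $\bar X$, then $\mathrm{SCC}(\phi)\ge(w+\tau f)/(1+\tau)$.*

*(ii) If $\phi_0$ is valid, then $w\ge\phi^*$ on $\bar X$.*

*(iii) In general, $\max\{w,\phi_0\}\ge\phi^*-\Lambda_0B/\Lambda$ on $\bar X$, where $B:=\max\{0,\ \max\phi^*-\min_\omega\min_Xv_\omega\}$.*

*Proof.* For (i), apply (4) to the convex functions $w_\omega+\tau f=(w_\omega+g)+(\tau f-g)$.

For the other parts, fix $x$ and let $(z_\omega,t_\omega)$ attain $w_\omega(x)$. Then $w(x)=\mathbb E_\omega t_\omega+\Lambda\sigma$ with $\sigma=\mathbb E_\omega\|z_\omega-x\|$, so (ii) follows from Lemma 4. In (iii) we may assume that $w(x)<\phi^*(x)$. Then $\sigma\le B/\Lambda$, and Lemma 4 applies again. □

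*Proof of Theorem 1.* Let $\varepsilon_\Lambda=0$ if $\phi_0$ is valid, and $\varepsilon_\Lambda=\Lambda_0B/\Lambda$ otherwise. Put

$$\psi:=\phi^*-\varepsilon_\Lambda,\qquad f_0:=g-\max_{\bar X}g+\min_{\bar X}\phi_0,\qquad f_k:=\frac{k\psi+f_0}{k+1}.$$

We show by induction that $\phi_k\ge f_k$. This is clear for $k=0$. Since $(k+1)f_k-g$ is convex, Lemma 5(i) with $\tau=k+1$ gives

$$\phi_{k+1}\ge\frac{w+k\psi+f_0}{k+2}. \tag{5}$$

Where $w(x)\ge\psi(x)$, the right-hand side is at least $f_{k+1}(x)$. At any other point, Lemma 5 gives $\phi_0(x)\ge\psi(x)$. As $\phi_0\ge f_0$, we then have $\phi_{k+1}(x)\ge\phi_0(x)\ge f_{k+1}(x)$. This completes the induction.

With $R:=\max\phi^*-\min\phi_0$, we obtain

$$\|e_k\|_\infty\le\varepsilon_\Lambda+\frac{R+N\Lambda D}{k+1}\qquad\text{for all }k\ge0\text{ and }\Lambda\ge\Lambda_0 .$$

Take $\Lambda=\Lambda_0$ for (i), and $\Lambda=\Lambda_0\sqrt{k+1}$ for (ii).

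It remains to count cuts in case (i). Cover $\bar X$ by $M$ polytopes, on each of which $\phi^*$ and all functions $w_\omega+g$ coincide with one of their affine minorants. This cover does not depend on $k$. Each polytope supplies an affine minorant of $w_\omega+(k+1)f_k$ for every $\omega$. It therefore supplies a scaled cut, with all $\tau_\omega=k+1$, for any approximation above $f_k$. The maximum of these $M$ cuts is the right-hand side of (5), which is at least $f_{k+1}$. □

*Proof of Theorem 3.* By Lemma 1, the minimizers of $c^\top x+\phi^*(x)$ over $\bar X$ form the convex hull of the optimal solutions of (1). If there is more than one, then two vertices $(x^1,\theta^1)$ and $(x^2,\theta^2)$ of $\mathrm{epi}(\phi^*)$ with $x^1\neq x^2$ satisfy $c^\top(x^1-x^2)=\theta^2-\theta^1$. This proves the last claim.

If $x^*$ is unique, then it is a contact point. By polyhedrality, there is a $\zeta>0$ with

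$$c^\top x+\phi^*(x)\ge\eta^*+2\zeta\|x-x^*\|\quad\forall x\in\bar X .$$

Take $\Lambda=\Lambda_0$. Subtracting from $g$ a supporting affine function at $x^*$ gives a function $\tilde g$ with $0\le\tilde g(x)\le2N\Lambda_0\|x-x^*\|$. Let $\tau=2N\Lambda_0/\zeta$ and

$$f(x):=\eta^*-c^\top x+\zeta\|x-x^*\|+\tilde g(x)/\tau .$$

Then $f\le\phi^*\le w$, and $\tau f-g$ is convex. By Lemma 5(i), $\phi_k\ge f-\varepsilon$ implies $\phi_{k+1}\ge f-\vartheta\varepsilon$, where $\vartheta=\tau/(1+\tau)$. Hence $\phi_k\ge f-\vartheta^k\|e_0\|_\infty$, and

$$\eta^*\ge\eta_k\ge\eta^*+\zeta\|x_k-x^*\|-\vartheta^k\|e_0\|_\infty .$$

This gives both upper bounds. The lower bound follows from $\eta^*-\eta_k\ge e_k(x^*)$ and Proposition 1. □

## 5 Proof of Theorem 2

In this section $\phi_0$ is valid. Write $\bar X=\{z:a_i(z)\ge0,\ i\in I_1\}$ and $\phi^*=\max_{i\in I_2}\ell_i$, where the $a_i$ and $\ell_i$ are affine and the index sets are finite and disjoint. For $i\in I_2$, put $a_i:=\phi^*-\ell_i$. We include the function $a_0\equiv0$ in the first group, and let $r=|I_1|+|I_2|$.

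All $a_i$ are convex and non-negative on $\bar X$. The face in Definition 2 is obtained by turning the constraints that are tight at $(x,\phi^*(x))$ into equalities. Therefore

$$G(x)=\{z\in\bar X:\ a_i(z)=0\text{ whenever }a_i(x)=0\}. \tag{6}$$

The $a_i$ are affine on $G(x)$ and describe it within its affine hull. For $z\in G(x)$ and $t\in(0,1]$, the point $x+(z-x)/t$ thus lies in $G(x)$ exactly when $a_i(z)\ge(1-t)a_i(x)$ for all $i$. This gives

$$d_x(z)=\max\big(\{0\}\cup\{1-a_i(z)/a_i(x):\ a_i(x)>0\}\big). \tag{7}$$

### 5.1 Polynomial Lower Bounds

*Proof of Theorem 2(ii).* The upper bound is Theorem 1(i). Since $Q$ is lower semi-continuous and $X$ is compact, $\varepsilon_0:=\min_X(Q-\phi_0)$ is positive. The function $\phi_0+\varepsilon_0$ is a convex minorant of $Q$, so $e_0\ge\varepsilon_0$. Lemma 3 with $\delta=1/(k+1)$ now gives

$$\|e_k\|_\infty\ge\tfrac13\min\{\Gamma(1/(k+1)),\varepsilon_0\},\quad k\ge1. \tag{8}$$

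By Carathéodory's theorem, applied to the points $(z,d_x(z),v_\omega(z))$, we may restrict each $\mu_\omega$ in the definition of $\Gamma$ to at most $n_1+3$ atoms. By Lemma 1, (6) and (7), all remaining conditions are semi-algebraic. The Tarski–Seidenberg theorem then shows that $\Gamma$ is a semi-algebraic function.

A real-valued semi-algebraic function on a half-line is eventually bounded by a polynomial (Bochnak et al. 1998, Section 2.6). Applying this to $t\mapsto1/\Gamma(1/t)$, and using that $\Gamma$ is positive and non-decreasing, we obtain $\Gamma(\delta)\ge C'\delta^p$ on $(0,1]$ for some $p\ge1$. Substitution in (8) completes the proof. □

### 5.2 Geometric Convergence

The condition $\Gamma(\delta)=0$ concerns only splittings that stay exactly on one face. We first extend it to all splittings.

**Lemma 6.** *Suppose that $\Gamma(\delta_0)=0$ for some $\delta_0>0$. Then there is a $\delta\in(0,1]$ with the following property. For every $x\in\bar X$ and every splitting $\mu$ of $x$ with $\gamma(\mu)>0$, there are $\omega$ and $i$ such that*

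$$\int|a_i(z)-a_i(x)|\,d\mu_\omega(z)>6\delta\,\big(a_i(x)+\gamma(\mu)\big).$$

*Proof.* See appendix. □

So a splitting with positive gain must make some slack $a_i$ fluctuate. We turn this fluctuation into a contraction by means of a geometric mean of the slacks.

*Proof of Theorem 2(i).* Let $\delta$ be as in Lemma 6. For $z\in\bar X$ and $\varepsilon\ge0$, define

$$H(z,\varepsilon):=\prod_i(a_i(z)+\varepsilon)^{1/(2r)} .$$

Let $\pi_k$ be the smallest non-negative number such that $e_k(z)\le\pi_kH(z,e_k(z))$ on $\bar X$. It is finite, because $H(z,\varepsilon)\ge\sqrt\varepsilon$. Since $0\le e_k\le e_0$, we have $\|e_k\|_\infty\le C\pi_k$. It therefore suffices to prove that $\pi_{k+1}\le\vartheta\pi_k$, where

$$\vartheta:=\max\Big\{\frac{\sqrt{1+2\delta}}{1+\delta},\ 1-\frac{\delta^2}{8r}\Big\}<1 .$$

Fix $x$ with $\varepsilon:=e_{k+1}(x)>0$, and let $\mu$ attain the maximum in (3). Then $\gamma(\mu)\ge\varepsilon$. Let $\omega$ be the scenario provided by Lemma 6. All integrals below are with respect to $\mu_\omega$.

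Write $\int e_k=\lambda\varepsilon$ and $J=J_\omega(\mu)$. By (3), $0\le J\le(\lambda-1)\varepsilon$, so $\lambda\ge1$. Let $Y_i:=a_i+e_k$. Its mean is $\bar Y_i=a_i(x)+J_i+\lambda\varepsilon$, where $J_i=0$ for $i\in I_1$ and $J_i=J$ for $i\in I_2$. Hence

$$0<\bar Y_i\le(2\lambda-1)(a_i(x)+\varepsilon). \tag{9}$$

Put $U_i:=Y_i/\bar Y_i$ and $\nu_i:=\int|U_i-1|$. Since $\int U_i=1$, the Cauchy–Schwarz inequality yields

$$\nu_i^2\le\int(\sqrt{U_i}-1)^2\int(\sqrt{U_i}+1)^2\le8\Big(1-\int\sqrt{U_i}\Big).$$

We integrate the inequality $e_k\le\pi_k\prod_iY_i^{1/(2r)}$. By (9) and the inequality of arithmetic and geometric means,

$$\lambda\varepsilon\le\pi_k\prod_i\bar Y_i^{1/(2r)}\cdot\frac1r\sum_i\int\sqrt{U_i}\le\pi_k\sqrt{2\lambda-1}\,H(x,\varepsilon)\Big(1-\frac1{8r}\sum_i\nu_i^2\Big).$$

That is,

$$\frac{\varepsilon}{H(x,\varepsilon)}\le\pi_k\cdot\frac{\sqrt{2\lambda-1}}\lambda\cdot\Big(1-\frac1{8r}\sum_i\nu_i^2\Big). \tag{10}$$

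The last two factors lie in $(0,1]$, and the first of them decreases in $\lambda\ge1$. So the right-hand side is at most $\vartheta\pi_k$ if $\lambda>1+\delta$, or if some $\nu_i>\delta$.

Suppose that neither holds. Since $Y_0=e_k$, we have

$$a_i-a_i(x)=(Y_i-\bar Y_i)-(Y_0-\bar Y_0)+J_i .$$

Using (9), $\lambda\le2$ and $J\le\delta\varepsilon$, we find for every $i$ that

$$\int|a_i-a_i(x)|\le3\delta(a_i(x)+\varepsilon)+2\delta\varepsilon+\delta\varepsilon\le6\delta\big(a_i(x)+\gamma(\mu)\big).$$

This contradicts the choice of $\omega$. Thus (10) is at most $\vartheta\pi_k$ for every such $x$, as required. □

### 5.3 Instances of Every Integer Order

*Proof of Theorem 2(iii).* Consider the polytope

$$X=\{(s,u)\in\mathbb R^p\times\mathbb R^p:\ u_0\ge u_1\ge\dots\ge u_p\ge0,\ |s_j|\le u_{j-1}\ \forall j\},$$

where $u_0:=1$. Let $V$ be its vertex set, and let

$$S_1=\{(s,u)\in X:\ s=\pm u,\ u_1\le1/2\},\qquad S_2=\{(s,u)\in X:\ s=0\}.$$

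Every vertex has $|s_1|=1$, so neither set meets $V$. There are two equally likely scenarios. Set $v_1=-u_p$ on $S_1$, $v_1=0$ on $V$, and $v_1=4$ elsewhere. Set $v_2=0$ on $S_2\cup V$, and $v_2=4$ elsewhere. As $S_1\cap S_2=\{0\}$, we have $Q\ge0$, with equality on $V$. Hence $\phi^*=0$, and $\phi_0=-1$ is strictly valid.

*Lower bound.* For $0<\delta\le1/2$, let $u_j=\delta^j$ and $x=(0,u)$. This is an interior point, so $G(x)=X$. Take $\mu_1=\frac12\langle(u,u)\rangle+\frac12\langle(-u,u)\rangle$ and $\mu_2=\langle x\rangle$. Since $(\pm u/\delta,u)\in X$, this splitting is $\delta$-local. Its gain is $\delta^p/2$. By (8), $\|e_k\|_\infty\ge(k+1)^{-p}/6$.

*Upper bound.* By (4) with $\tau=0$, we have $\phi_1\ge-u_p$. A vertex can only be split into point masses, so Lemma 2 gives $\phi_k=0$ on $V$ for $k\ge1$. We claim that, for $k,m\ge1$, $\lambda>0$ and $1\le j\le p$,

$$\phi_k\ge-\lambda u_j\quad\Longrightarrow\quad\phi_{k+m}\ge-\frac{16\lambda}m\,u_{j-1}. \tag{11}$$

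Applying (11) for $j=p,\dots,1$ gives $\phi_{1+pm}\ge-(16/m)^p$, which proves the upper bound.

To prove (11), let $\kappa_0=2$ and $\kappa_{m+1}=\kappa_m(1-\kappa_m/16)$. Then $0<\kappa_m\le2$ and $1/\kappa_{m+1}\ge1/\kappa_m+1/16$, so $\kappa_m\le16/m$. It suffices to show by induction on $m$ that

$$\phi_{k+m}\ge-\lambda\kappa_m(u_{j-1}-|s_j|/2). \tag{12}$$

For $m=0$ this follows from $u_j\le u_{j-1}$ and $|s_j|\le u_{j-1}$.

Assume (12), and write $\phi=\phi_{k+m}$, $\kappa=\kappa_m$ and $\tau=4/(\lambda\kappa)$. Then

$$\tau\phi\ge-4u_j/\kappa\qquad\text{and}\qquad\tau\phi\ge-4(u_{j-1}-|s_j|/2)\ge-4 . \tag{13}$$

We check that, on $X$,

$$v_1+\tau\phi\ge-4(1-\kappa/8)u_{j-1},\qquad v_2+\tau\phi\ge-4(u_{j-1}-|s_j|). \tag{14}$$

Both right-hand sides are convex and non-positive. So the inequalities hold on $V$, and wherever the scenario's cost equals $4$. On $S_2$, the second one follows from (13) with $s_j=0$. On $S_1$ we have $|s_j|=u_j$ and $v_1\ge-u_j$. Combining the two bounds in (13) with weights $\kappa/8$ and $1-\kappa/8$ gives

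$$\tau\phi\ge-4(1-\kappa/8)u_{j-1}+(3/2-\kappa/4)u_j\ge-4(1-\kappa/8)u_{j-1}+u_j .$$

This proves (14). By (4),

$$\mathrm{SCC}(\phi)\ge-\frac4{1+\tau}\big[(1-\kappa/16)u_{j-1}-|s_j|/2\big].$$

The bracket is non-negative and at most $(1-\kappa/16)(u_{j-1}-|s_j|/2)$. Since $4/(1+\tau)\le\lambda\kappa$, we obtain (12) for $m+1$. □

## 6 Conclusion

Under (A1)–(A4), the worst-case order of the scaled cut closure on a fixed instance is $1/k$ from a valid start and $1/\sqrt k$ from an arbitrary convex polyhedral one. From a strictly valid start, polynomial behaviour occurs exactly when a duality gap survives in arbitrarily local splittings. From a valid start with a unique optimal solution, the master bound converges at least geometrically, even when the uniform error does not.

Two questions remain open. We have not shown that the error always has an exact exponent in the polynomial case, nor whether non-integer exponents occur there. We also do not know whether a rule that adds cuts only at master solutions can match the cut count of Theorem 1(i).

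## Appendix

*Proof of Lemma 1.* By (A4), the cone $\{y\ge0:W_\omega y=0\}$ is generated by finitely many integer vectors $y^i$. By (A1), $q_\omega^\top y^i\ge0$. Any feasible $y$ in (2) is a convex combination of basic feasible solutions of the LP-relaxation plus a vector $\sum_i\lambda_iy^i$ with $\lambda\ge0$. Subtracting $\sum_i\lfloor\lambda_i\rfloor y^i$ preserves feasibility and does not increase the cost.

The basic solutions are bounded uniformly over $x\in X$. So we may impose a uniform bound on $\|y\|$ without changing $v_\omega$. The feasible pairs $(x,y)$ then form finitely many polytopes, one for each value of the integer variables. Their images under $(x,y)\mapsto(x,q_\omega^\top y)$ are the sets $E_{\omega j}$.

Choosing one polytope per scenario in all possible ways, we see that the epigraph of $\max\{\phi_0,Q\}$ is a finite union of polytopes plus the upward vertical ray. Its convex hull is thus a polyhedron, which is $\mathrm{epi}(\phi^*)$. □

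*Proof of Lemma 2.* Suppose that such a splitting exists. Integrating the inequalities that define a scaled cut gives $\alpha_\omega-\beta_\omega^\top x\le\int v_\omega\,d\mu_\omega+\tau_\omega\rho$. After taking expectations, we see that the cut has value at most $\rho$ at $x$.

Suppose that no such splitting exists. The sets $K_\omega=\mathrm{conv}\{(z,\phi(z),t):(z,t)\in E_\omega\}$ are compact. The compact convex set of all vectors

$$\big((z_\omega-x)_\omega,\ (\theta_\omega-\rho)_\omega,\ \mathbb E_\omega t_\omega-\rho\big),\qquad(z_\omega,\theta_\omega,t_\omega)\in K_\omega,$$

does not meet the cone $\{0\}\times\mathbb R_-^\Omega\times\mathbb R_-$. Strict separation gives $\beta_\omega$, $\tau_\omega\ge0$ and $\sigma\ge0$ such that

$$\mathbb E_\omega\big[\beta_\omega^\top(z_\omega-x)+\tau_\omega(\theta_\omega-\rho)+\sigma(t_\omega-\rho)\big]>0$$

on this set. By compactness we may increase $\sigma$ slightly, and then rescale so that $\sigma=1$. With $\alpha_\omega=\min_{z\in X}\{v_\omega(z)+\beta_\omega^\top z+\tau_\omega\phi(z)\}$, we obtain a scaled cut whose value at $x$ exceeds $\rho$. □

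The next two proofs use Hoffman's (1952) error bound. It states that the distance to the solution set of a feasible finite linear system is at most a constant times the total constraint violation.

*Proof of Lemma 4.* Fix one polytope $E_{\omega j_\omega}$ for each scenario. There are finitely many such choices, so it suffices to find $\Lambda_0$ for one of them. Let $P$ be the polytope of all $(x,(z_\omega,t_\omega)_\omega)$ with $x\in\bar X$ and $(z_\omega,t_\omega)\in E_{\omega j_\omega}$. Let $P_0\subseteq P$ be the set where $\sigma:=\mathbb E_\omega\|z_\omega-x\|$ vanishes.

Define $\Delta=\phi^*(x)-\max\{\phi_0(x),\mathbb E_\omega t_\omega\}$, or $\Delta=\phi^*(x)-\mathbb E_\omega t_\omega$ if $\phi_0$ is valid. This function is Lipschitz on $P$. It is non-positive on $P_0$, because there $x\in X$ and $Q(x)\le\mathbb E_\omega t_\omega$.

If $P_0$ is empty, then $\sigma$ is bounded away from zero on $P$. Otherwise, Hoffman's bound places every point of $P$ within a constant times $\sigma$ of $P_0$. In both cases $\Delta\le\Lambda_0\sigma$ for some $\Lambda_0$. □

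*Proof of Lemma 6.* Suppose that the lemma fails. Then there are splittings $\mu^n$ of points $x^n$, with gains $\gamma^n>0$, such that

$$\int|a_i-a_i(x^n)|\,d\mu^n_\omega=o\big(a_i(x^n)+\gamma^n\big)\quad\text{for all }i,\omega. \tag{15}$$

Pass to a subsequence along which every ratio $a_i(x^n)/\gamma^n$ converges in $[0,\infty]$. Let $I$ be the set of indices with limit zero. Then

$$\int a_i\,d\mu^n_\omega=o(\gamma^n)\quad(i\in I),\qquad\gamma^n=O(a_i(x^n))\quad(i\notin I). \tag{16}$$

We will move these splittings onto the face determined by $I$.

*Step 1: a polytope of splittings.* Subdivide the polytopes $E_{\omega j}$ so that $\phi^*$, and hence every $a_i$, is affine on the projection of each of them. Let $P$ be the polytope of all vectors $\xi=(x,(m_{\omega j},\zeta_{\omega j},\theta_{\omega j})_{\omega,j})$ that satisfy

$$(m_{\omega j},\zeta_{\omega j},\theta_{\omega j})\in\mathrm{cone}(\{1\}\times E_{\omega j}),\qquad\sum_jm_{\omega j}=1,\qquad\sum_j\zeta_{\omega j}=x .$$

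Each $\xi\in P$ defines a splitting of $x$, with mass $m_{\omega j}$ at $\zeta_{\omega j}/m_{\omega j}$. Its gain is at least

$$\hat\gamma(\xi):=\phi^*(x)-\mathbb E_\omega\sum_j\theta_{\omega j}.$$

The functions $L_{i\omega j}(\xi):=m_{\omega j}a_i(\zeta_{\omega j}/m_{\omega j})$, taken to be zero if $m_{\omega j}=0$, are linear and non-negative on $P$. Put

$$V_{i\omega}(\xi):=\sum_j|L_{i\omega j}(\xi)-m_{\omega j}a_i(x)| .$$

Both $\hat\gamma$ and $V_{i\omega}$ are Lipschitz on $P$.

Assign each atom $z$ of $\mu^n_\omega$ to a polytope that contains $(z,v_\omega(z))$. Summing the vectors $\mu_\omega^n(\{z\})(1,z,v_\omega(z))$ within each polytope gives a point $\xi^n\in P$. It satisfies $\hat\gamma(\xi^n)=\gamma^n$ and $\sum_jL_{i\omega j}(\xi^n)=\int a_i\,d\mu^n_\omega$. By the triangle inequality, $V_{i\omega}(\xi^n)$ is at most the left-hand side of (15).

*Step 2: projection.* Let $P_I\subseteq P$ be the set where $L_{i\omega j}=0$ for all $i\in I$, $\omega$ and $j$. The gains $\gamma^n$ are bounded, so by (16) every accumulation point of $\{\xi^n\}$ lies in $P_I$. In particular, $P_I$ is non-empty. Hoffman's bound and (16) give points $\tilde\xi^n\in P_I$ with $\|\tilde\xi^n-\xi^n\|=o(\gamma^n)$.

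Let $\tilde\mu^n$ be the corresponding splitting of $\tilde x^n$. Its gain is at least $(1-o(1))\gamma^n$. For $i\in I$, the function $a_i$ vanishes at all its atoms, and by convexity at $\tilde x^n$. For $i\notin I$, (15), (16) and Lipschitz continuity give

$$a_i(\tilde x^n)=(1+o(1))a_i(x^n)>0,\qquad V_{i\omega}(\tilde\xi^n)=o(a_i(\tilde x^n)).$$

By (6), $\tilde\mu^n$ is supported on $G(\tilde x^n)$ for large $n$. By (7),

$$\int d_{\tilde x^n}\,d\tilde\mu^n_\omega\le\sum_{i\notin I}\frac{V_{i\omega}(\tilde\xi^n)}{a_i(\tilde x^n)}\to0 .$$

For large $n$, we have found a $\delta_0$-local splitting with positive gain. This contradicts $\Gamma(\delta_0)=0$. □

*Proof of Corollary 1.* A splitting supported on $G(x)$ has $J=0$. The first claim thus follows from Proposition 1 and Theorem 1(i). For the second, by Theorem 2(i) it suffices to construct such a splitting of a contact point when $\Gamma(\delta)>0$ for all $\delta>0$.

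Take $(1/n)$-local splittings $\mu^n$ of points $x^n$ with positive gain. Along a subsequence, the set $\{i:a_i(x^n)=0\}$ is constant, so that $G(x^n)=G$, and $x^n\to\bar x\in G$. We have $\|z-x^n\|\le Dd_{x^n}(z)$ for $z\in G$. Since $X$ is finite, it follows that $\bar x\in X$ and $\mu^n_\omega(\{\bar x\})\to1$. The gains then tend to $\phi^*(\bar x)-Q(\bar x)$. This limit is non-negative, so $\bar x$ is a contact point.

If $a_i(\bar x)=0<a_i(x^n)$ for some $i$, then $d_{x^n}(\bar x)=1$ by (7). This contradicts locality for large $n$. Hence $G(\bar x)=G$, and $\bar x$ lies in the relative interior of $G$.

Fix $n$ in the subsequence, and write $\bar x=\lambda x^n+(1-\lambda)x'$ with $\lambda\in(0,1)$ and $x'\in G$. By Lemma 1, $(x',\phi^*(x'))$ is a convex combination of points $(z,Q(z))$. These lie in the face above $G$. Using this combination in every scenario gives a splitting $\mu'$ of $x'$ on $G$ with zero gain. Then $\lambda\mu^n+(1-\lambda)\mu'$ is a splitting of $\bar x$ on $G(\bar x)$ with positive gain. □

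## References

Ahmed S, Cabral FG, da Costa BFP (2022) Stochastic Lipschitz dynamic programming. *Mathematical Programming* 191:755–793.

Aumann RJ, Maschler M (1995) *Repeated Games with Incomplete Information* (MIT Press).

Averkov G (2012) On finite generation and infinite convergence of generalized closures from the theory of cutting planes. Preprint, arXiv:1106.1526.

Bansal A, Küçükyavuz S (2026) Normalization of ReLU dual for cut generation in stochastic mixed-integer programs. Preprint, arXiv:2602.05974.

Bochnak J, Coste M, Roy MF (1998) *Real Algebraic Geometry* (Springer).

Cook W, Kannan R, Schrijver A (1990) Chvátal closures for mixed integer programming problems. *Mathematical Programming* 47:155–174.

De Meyer B, Marino A (2005) Continuous versus discrete market games. Cowles Foundation Discussion Paper 1535.

Deng H, Xie W (2024) On the ReLU Lagrangian cuts for stochastic mixed integer programming. Preprint, arXiv:2411.01229.

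Feizollahi MJ, Ahmed S, Sun A (2017) Exact augmented Lagrangian duality for mixed integer linear programming. *Mathematical Programming* 161:365–387.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49:263–265.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Romeijnders W, van der Laan N (2024) Benders decomposition with scaled cuts for multistage stochastic mixed-integer programs. Preprint, Optimization Online.

Sandomirskiy F (2018) On repeated zero-sum games with incomplete information and asymptotically bounded values. *Dynamic Games and Applications* 8:180–198.

van der Laan N, Romeijnders W (2024) A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. *Operations Research* 72(5):2190–2214. Preprint dated January 4, 2021.

Zhang P, Jiang R (2026) Generalized dual decomposition. Preprint, arXiv:2605.14273.
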